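# Ranking updating rules in the evolution of trust without pair approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-player game among investors, trustworthy trustees and untrustworthy trustees, a regular network acts on weak selection through a single coefficient $\Delta$. Using pair approximation, Wang found that $\Delta$ decreases from pairwise comparison (PC) and birth-death (BD) to imitation (IM) to death-birth (DB) updating. The exact coefficient is a ratio of probabilities for three coalescing random walks. We ask whether it obeys the same ranking, and we reach two main conclusions for graphs of degree $k\ge3$.

First, the strict ranking holds at every positive mutation rate on every connected, non-complete graph in which each edge is reversed by an automorphism. These graphs include the usual lattices, their tori and regular trees. On arbitrary finite regular graphs, we prove the ranking when the PC coefficient lies below an explicit bound. Second, on transient graphs with the same symmetry and no mutation, the ranking persists, but pair approximation strictly underestimates $\Delta$ under all four rules, even on trees. The main tool is that the non-collision probabilities of three random walks are the coefficients of a real stable polynomial.

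## 1. Introduction

The trust game describes an investor who hands money to a trustee without any guarantee of a return [1]. Abbass, Greenwood and Petraki [2] turned it into an evolutionary game with three strategies, which was later simulated on networks [3]. Wang [4] introduced a two-player version and solved it with the replicator equation on graphs of Ohtsuki and Nowak [5]. The outcome is a ranking,

$$\text{PC/BD}>\text{IM}>\text{DB}>\text{well-mixed}.$$

The higher a rule stands, the fewer investors collaborate with trustworthy trustees, and the more trustworthy trustees a stable investor-free state can contain. The ranking is asserted in [4] for all regular networks. Its derivation, however, uses pair approximation, which sees only the degree of the network.

Exact theories of weak selection replace this approximation by identity by descent. When only pairs of lineages matter, they give closed formulas on homogeneous graphs [6, 7], and updating rules can be compared by inspection. Three strategies require triples of lineages. The resulting structure coefficients [8] can be computed on a given finite graph by solving a linear system [9]. On $\mathbb Z^d$ with $d\ge3$, Durrett [10] expressed the BD and DB coefficients through three coalescing random walks and reported simulated values for $d=3$. Cox and Durrett [11] and Chen [12] derived limiting replicator equations on large graphs. A recent review is [13].

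These works identify the coefficient of each rule. To our knowledge, they give no inequality between the three-walk coefficients of different rules, even on $\mathbb Z^3$. It is therefore natural to ask whether the ranking belongs to the trust game or only to the approximation.

We prove the ranking on non-complete graphs whose edges can be reversed by automorphisms. We also prove it on all finite regular graphs in an explicit range of the PC coefficient. On transient graphs of the first kind without mutation, we show that every one of the approximate values is too small.

The proof borrows from the theory of stable polynomials. Borcea, Brändén and Liggett [14] showed that stability is preserved, one elementary update at a time, by the symmetric exclusion process; see [15] for other particle systems. The truncation step we need is known [16, 17], as is the reverse Cauchy–Schwarz inequality for stable quadratic forms [16, 18]. Our contribution is to apply these ideas to identity by descent and to extract a comparison of updating rules. The next section sets up the model.

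## 2. Model

### 2.1 Trust game

A player is an investor ($I$), a trustworthy trustee ($T$) or an untrustworthy trustee ($U$). With unit investment, the payoff matrix of [4] is

$$[a_{ij}]=\begin{pmatrix}0&R_T-1&-1\\R_T&0&0\\R_U&0&0\end{pmatrix},\qquad 1<R_T<R_U<2R_T .$$

For a distribution $\mathbf x=(x_I,x_T,x_U)$, let $f_i=\sum_jx_ja_{ij}$ and $\phi=\sum_ix_if_i$. All the systems in [4] have the form $\dot x_i=\Phi_i(\mathbf x;\Delta)$, where

$$\Phi_i(\mathbf x;\Delta)=x_i\Big[f_i-\phi+\Delta\sum_jx_j(a_{ij}-a_{ji})\Big].\tag{1}$$

The infinite well-mixed population has $\Delta=0$. For degree $k$, pair approximation gives

$$\Delta^{\rm pair}_{\rm PC}=\frac1{k-2},\qquad \Delta^{\rm pair}_{\rm IM}=\frac3{(k+3)(k-2)},\qquad \Delta^{\rm pair}_{\rm DB}=\frac1{(k+1)(k-2)},\tag{2}$$

and BD agrees with PC. Until Section 5, we use only that $a_{ii}=0$.

### 2.2 Evolutionary dynamics

Let $G$ be a connected simple $k$-regular graph with $k\ge3$ and $N$ vertices. Let $P$ be the transition matrix of its simple random walk. Player $v$ accumulates a payoff $\pi_v$ from its neighbors and has fitness $F_v=e^{\delta\pi_v}$. It copies a neighbor $y$ at a rate $c(v,y)$ specified in Section 4. We normalize every rule so that $c(v,y)=1/k$ at $\delta=0$.

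Independently, each player mutates at rate $u>0$ and redraws its strategy from a fixed distribution $\mathbf x$. We write $\theta=ku$. The chain has a unique stationary distribution, which is smooth in $\delta$. Its expectation is denoted by $\langle\cdot\rangle_\delta$.

Let $s_i(v)$ indicate that $v$ plays $i$, and let $\bar s_i$ be the frequency of $i$. Stationarity gives

$$\langle\bar s_i\rangle_\delta=x_i+\frac1u\langle\Gamma_i\rangle_\delta,\qquad \Gamma_i=\frac1N\sum_v\sum_{y\sim v}c(v,y)\,[s_i(y)-s_i(v)].\tag{3}$$

At $\delta=0$, $\Gamma_i$ vanishes in every configuration. Its first-order term can therefore be averaged under neutral drift.

Under neutral drift, let each mutation found a new *family*. Families carry independent strategies with law $\mathbf x$. We write $y\equiv z$ when $y$ and $z$ belong to one family. Let $h(y,z)$ be the stationary probability that $y\not\equiv z$, and let $q(v,y,z)$ be the probability that $v,y,z$ belong to three different families. Equivalently, $h$ and $q$ are the probabilities that no collision occurs among independent rate-one random walks started at these vertices and killed at rate $u$. Both vanish when a vertex is repeated.

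Let $v_0,v_1,v_2,v_3$ be a stationary simple random walk, independent of the families. We regard $v_1$ as a player, $v_0$ as its game partner, and $v_2$ or $v_3$ as its competitor. Define $h_j=\mathbb E\,h(v_0,v_j)$ and

$$\begin{aligned}p&=\mathbb E\,q(v_0,v_1,v_2),& r&=\Pr(v_0\equiv v_2\not\equiv v_1),\\ \bar p&=\mathbb E\,q(v_0,v_1,v_3),& \bar r&=\Pr(v_0\equiv v_3\not\equiv v_1).\end{aligned}$$

Checking the five partitions of three points gives

$$h(v,y)+h(v,z)-h(y,z)=q(v,y,z)+2\Pr(y\equiv z\not\equiv v).\tag{4}$$

Consequently,

$$H:=p+2r=2h_1-h_2,\qquad \bar H:=\bar p+2\bar r=h_1+h_2-h_3.\tag{5}$$

Write $(f,g)=N^{-1}\sum_vf(v)g(v)$. All four rules will be expressed through

$$D_m=\big\langle(\pi,(1-P^m)s_i)\big\rangle_0=\big\langle\mathbb E\,\pi_{v_1}[s_i(v_1)-s_i(v_{1+m})]\big\rangle_0,\qquad m=1,2.$$

Here $\pi_{v_1}$ can be replaced by $k$ times the payoff of $v_1$ against $v_0$. The contribution is zero if the player shares a family with its competitor. It is also zero if the player shares a family with its partner, since $a_{ii}=0$. Three different families contribute $x_i(f_i-\phi)$, and the remaining case contributes $x_i\sum_jx_j(a_{ij}-a_{ji})$. Thus

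$$D_1=kp\,\Phi_i(\mathbf x;r/p),\qquad D_2=k\bar p\,\Phi_i(\mathbf x;\bar r/\bar p).\tag{6}$$

## 3. The well-mixed population

On the complete graph, $k=N-1$ and each pair of walks collides at rate $2/k$. For distinct vertices,

$$h=\frac\theta{\theta+1},\qquad q=\frac\theta{\theta+2}\,h.$$

Counting coincidences among $v_0,\dots,v_3$ gives $H=(1+1/k)h$ and $p=(1-1/k)q$. The quantities $\bar H$ and $\bar p$ each carry one further factor $1-1/k$. Hence

$$\frac rp=\frac{\bar r}{\bar p}=\frac{k+1+\theta}{(k-1)\theta}.\tag{7}$$

At fixed $u$, this tends to the well-mixed value $0$ as $N\to\infty$.

## 4. The structured population

The following expansions are instances of the structure-coefficient theory [8, 9]. We derive them so that all four rules are measured in the same units.

### 4.1 Pairwise comparison (PC) and birth-death (BD)

The PC rate is $c(v,y)=2F_y/[k(F_v+F_y)]$. The BD rate is $c(v,y)=F_y/(k\bar F)$, where $\bar F$ is the mean fitness. In both cases, $\Gamma_i=\delta(\pi,(1-P)s_i)+O(\delta^2)$. By Eq. (6), the coefficient for both rules is

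$$\Delta_{\rm PC}=\frac rp.\tag{8}$$

### 4.2 Imitation (IM)

Let $M=(1+kP)/(k+1)$. The IM rate is

$$c(v,y)=\frac{k+1}{k}\,\frac{M(v,y)F_y}{(MF)_v}.$$

Since $F_y/(MF)_v=1+\delta[\pi_y-(M\pi)_v]+O(\delta^2)$, the first-order term of $\Gamma_i$ is $\frac{k+1}k(\pi,(1-M^2)s_i)$. Its neutral average is $(2D_1+kD_2)/(k+1)$, so

$$\Delta_{\rm IM}=\frac{2r+k\bar r}{2p+k\bar p}.\tag{9}$$

### 4.3 Death-birth (DB)

The DB rate is $c(v,y)=P(v,y)F_y/(PF)_v$. The same expansion gives the neutral average $D_2$, so

$$\Delta_{\rm DB}=\frac{\bar r}{\bar p}.\tag{10}$$

### 4.4 Results

By Eq. (3), each rule satisfies

$$\langle\bar s_i\rangle_\delta=x_i+\frac{C\delta}{u}\,\Phi_i(\mathbf x;\Delta)+O(\delta^2),\tag{11}$$

where $C>0$ does not depend on $i$, $\mathbf x$ or the payoffs. In this sense, the vector field (1) describes weak selection exactly, provided that (2) is replaced by (8)–(10). The ranking in question is

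$$\Delta_{\rm PC}>\Delta_{\rm IM}>\Delta_{\rm DB}>0.\tag{12}$$

Call a graph *edge-reversible* if the two ends of each edge are exchanged by some automorphism. This is implied by the bi-transitivity assumed in [6]. Every Cayley graph of an abelian group is edge-reversible, because $v\mapsto y+z-v$ exchanges $y$ and $z$. The square, triangular, Moore and cubic lattices and their tori are examples. Regular trees and the honeycomb lattice are also edge-reversible.

On an infinite edge-reversible graph, we define the coefficients by (8)–(10), starting the walk at any vertex. If the graph is transient, we also allow $u=0$, which is the limit $u\downarrow0$. For $\mathbb Z^d$ with $d\ge3$ and $u=0$, Eqs. (8) and (10) are the coefficients of the limiting BD and DB equations in [10, Eqs. (4.13), (5.2), (5.3)] and [11, Theorem 6].

**Theorem 1.** *Let $G$ be a connected, non-complete, edge-reversible graph of degree $k\ge3$, finite or infinite. Then (12) holds for every $u>0$. If $G$ is transient, (12) also holds for $u=0$, and in that case*

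$$\frac{1+2\Delta_{\rm PC}}{1+2\Delta_{\rm DB}}\ \ge\ 1+\frac{3}{2(k-1)}.\tag{13}$$

Complete graphs must be excluded, by Eq. (7). Pair approximation predicts the value $1+2/(k-1)$ for the ratio in (13), so at least three quarters of the predicted gap is real.

**Theorem 2.** *Let $G$ be any finite connected $k$-regular graph with $k\ge3$, and let $u>0$. Then (12) holds whenever*

$$\Delta_{\rm PC}<\max\Big\{\frac2{2+3ku},\ \frac{5-k}{3ku}\Big\}.$$

**Theorem 3.** *Let $G$ be a connected, transient, edge-reversible graph of degree $k\ge3$, and let $u=0$. Then*

$$\Delta_{\rm PC}>\Delta^{\rm pair}_{\rm PC},\qquad \Delta_{\rm IM}>\Delta^{\rm pair}_{\rm IM},\qquad \Delta_{\rm DB}>\Delta^{\rm pair}_{\rm DB}.$$

The key inequality is proved in Appendix A, and the three theorems are proved in Appendix B.

The results also apply to random regular graphs. Fix $k\ge3$ and $u>0$. As $N\to\infty$, a uniform random $k$-regular graph converges locally to the tree. Killed walks make finitely many steps, so its coefficients converge in probability to those of the tree. Hence (12) holds with probability tending to one. If the fixed $u$ is small enough, so do the inequalities of Theorem 3.

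## 5. Discussion

We now return to the two features of the vector field (1) that were compared in [4].

### 5.1 The $IT$-edge

Without untrustworthy trustees, $\Phi_I=x_Ix_T[(2R_T-1)x_T-R_T-\Delta]$. The collaboration point is therefore

$$x_T^{(IT)}=\frac{R_T+\Delta}{2R_T-1},$$

and it lies inside the edge exactly when $\Delta<R_T-1$. On a finite graph, Eq. (11) gives this point a direct meaning. Weak selection raises the frequency of investors when the trustworthy share of mutants exceeds $x_T^{(IT)}$, and lowers it when the share is smaller.

Under the assumptions of Theorem 1, the return $R_T$ needed for collaboration is smallest under DB, larger under IM and largest under PC/BD. When the collaboration points exist, they move away from the optimal value $1/2$ in the same order.

Under the assumptions of Theorem 3, pair approximation is always too optimistic. Each rule has a nonempty range $1+\Delta^{\rm pair}<R_T\le1+\Delta$ in which the approximation predicts a collaboration point and the exact field has none. This happens even on trees, so the error cannot be blamed on short cycles alone.

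Theorem 2 needs no symmetry. Suppose that a collaboration point exists under PC. Then the ranking holds on any finite regular graph of degree $3$ or $4$, provided that $u\le(5-k)/[3k(R_T-1)]$. It holds in every degree if $R_T<2$ and $u\le2(2-R_T)/[3k(R_T-1)]$. For the values $k=4$ and $R_T=1.8$ used in [4], $u\le0.1$ is enough.

### 5.2 The $TU$-edge

As $x_I\to0$, the ratio $\Phi_I/x_I$ tends to $(R_T+R_U\Delta)x_T-1-(R_U+1)\Delta$. Rare investors are thus selected against when $x_T$ is below

$$x_{T,\star}^{(TU)}=\frac{1+(R_U+1)\Delta}{R_T+R_U\Delta}.$$

This threshold increases strictly with $\Delta$, because $(R_U+1)R_T>R_U$. It reaches $1$ at $\Delta=R_T-1$.

Wherever (12) holds, the stable intervals are therefore nested in the order found in [4]. The inclusions are strict as long as $\Delta_{\rm PC}<R_T-1$. In the setting of Theorem 3, each exact threshold is larger than its approximation.

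## 6. Conclusion

We examined whether the ranking PC/BD $>$ IM $>$ DB $>$ well-mixed survives when pair approximation is removed. With mutation, it does so on every non-complete edge-reversible graph of degree at least three. Without mutation, it does so on the transient ones, where the approximate coefficients are nevertheless all too small. Since only the zero diagonal of the payoff matrix was used, the same comparison applies to other games in which equal strategies earn nothing from each other, such as rock-paper-scissors.

Two limitations remain. Our statements concern the first order in the selection strength, and we have not derived (1) as a time evolution on general graphs. Also, for regular graphs without symmetry, our general result is confined to the range of Theorem 2. We conjecture that (12) holds for all $u>0$ on every finite connected non-complete regular graph with $k\ge3$.

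## Appendix A. Stability of the non-collision polynomial

Add a symbol $*$ to the vertex set, and let each occurrence of $*$ stand for a new family. Thus $q(*,y,z)=h(y,z)$ and $q(*,*,z)=q(*,*,*)=1$. Extend $h$ and $q$ multilinearly to finitely supported vectors, identifying $v$ with the unit vector $e_v$.

**Lemma 1.** *Let $G$ be connected and regular, and let $u\ge0$, with $u>0$ if $G$ is finite. Suppose that $h(v,y)>0$ and that a finitely supported real vector $d$ satisfies $q(v,y,d)=0$. Then $q(v,d,d)\le0$.*

A polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. We use Hurwitz's theorem: a locally uniform limit of zero-free holomorphic functions on a connected open set is either zero-free or identically zero.

*Proof.* **Step 1: truncation.** Let $f=\sum_jf_jt^j$ be stable, where the $f_j$ are polynomials in the other variables and $f_0$ is not the zero polynomial. We claim that $f_0+f_1t$ is stable.

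Letting $t\to0$ shows that $f_0$ is stable. Fix the other variables in the upper half-plane. Then $f=f_0\prod_l(1-t/\rho_l)$, with $\rho_l\ne0$ and $\operatorname{Im}\rho_l\le0$. Hence

$$f_0+f_1t=f_0\,t\Big(\frac1t-\sum_l\frac1{\rho_l}\Big).$$

For $\operatorname{Im}t>0$, the last factor has negative imaginary part. This proves the claim.

**Step 2: one update.** For any random partition of a finite set $V$ into families, define $q$ as above and put

$$Q(w)=q(w,w,w),\qquad w\in\mathbb C^{V\cup\{*\}}.$$

The coefficient of $w_*^3$ is always $1$.

Fix $z\in V$ and $z'\in V\cup\{*\}$ with $z'\ne z$. With probability $\alpha<1$, let $z$ copy $z'$, where copying $*$ means founding a new family. Let $w^\circ$ be $w$ with its $z$-coordinate set to zero, and let $\nu=(1-\alpha)e_z+\alpha e_{z'}$. Triples that omit $z$ are unaffected, and triples that repeat $z$ have probability zero. The polynomial after the update is therefore

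$$q(w^\circ,w^\circ,w^\circ)+3w_z\,q(\nu,w^\circ,w^\circ).$$

This is the part of $Q(w^\circ+w_z\nu)$ of degree at most one in $w_z$. The substitution $w\mapsto w^\circ+w_z\nu$ keeps all imaginary parts positive. By Step 1, the update preserves stability.

**Step 3: the stationary partition.** Let each $z$ copy each $z'$ at a constant rate $\lambda(z,z')\ge0$, chosen so that every lineage eventually reaches $*$. Start from a single family. Then $Q=w_*^2(w_*+3\sum_{z\in V}w_z)$, which is stable.

Each copying operation is idempotent. Running one of them alone for time $t$ is thus the update of Step 2 with $\alpha=1-e^{-\lambda(z,z')t}$. By the Lie–Trotter product formula and Hurwitz's theorem, $Q$ is stable at all times and in the stationary limit.

For finite $G$, this is our model. For infinite $G$, we take $V$ to be a finite ball and redirect to $*$ every step that leaves it. As the ball grows, its non-collision probabilities decrease to those of $G$, because a collision involves only finitely many steps.

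**Step 4: reverse Cauchy–Schwarz.** The polynomial $Q$ is affine in $w_v$, with coefficient $3q(v,w,w)$. Dividing by $w_v$ and letting $w_v\to\mathrm i\infty$ shows that $q(v,w,w)$ is stable; it is nonzero because it contains $w_*^2$.

For real $d$ and strictly positive $n$, the real quadratic $t\mapsto q(v,d+tn,d+tn)$ then has only real roots. Hence

$$q(v,d,n)^2\ \ge\ q(v,d,d)\,q(v,n,n).\tag{A.1}$$

By taking limits, this extends to all $n\ge0$, and to finitely supported vectors on infinite $G$.

Finally, take $n=e_y+te_*$ with $t>0$. Since $q(v,y,d)=q(v,y,y)=0$, Eq. (A.1) becomes

$$t^2\,q(v,d,*)^2\ \ge\ q(v,d,d)\,[2t\,h(v,y)+t^2].$$

Divide by $t$ and let $t\downarrow0$. ∎

## Appendix B. Comparison of the updating rules

### B.1 Preliminaries

On an infinite edge-reversible graph, every automorphism-invariant function of a directed edge is symmetric. The fixed starting point of $v_0,\dots,v_3$ can therefore be shifted along the walk one edge at a time. For invariant functions, the walk may thus be treated as stationary and reversible, as on a finite graph.

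For $u>0$, the functions $h$ and $q$ are positive at distinct vertices. The same is true for $u=0$ on a transient edge-reversible graph. Such a graph is vertex-transitive. Computing the expected time that two walks spend together gives $1-h(y,z)=g(y,z)/g(y,y)$, where $g$ is the Green function, and this ratio tends to zero with the distance. So three distant walks avoid each other with positive probability. Any three distinct walks can become distant without colliding, by moving one after another down a geodesic ray.

In particular, $p,\bar p>0$. Restricting to the event $v_0=v_2$ and using Eq. (4), we find

$$r\ge\frac{h_1}k,\qquad \bar r\ge\frac1k\Pr(v_2\equiv v_3\not\equiv v_1)=\frac{h_2-p}{2k}>0.\tag{B.1}$$

The last probability is positive because the walk from $v_3\neq v_1$ may jump first, onto $v_2$. Thus $\Delta_{\rm DB}>0$. By Eq. (9), $\Delta_{\rm IM}$ is a strict convex combination of the other two coefficients. To prove (12), it therefore suffices to show that $\Delta_{\rm PC}>\Delta_{\rm DB}$.

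### B.2 Exact identities

Let $P_l$ apply $P$ to the $l$-th argument, and put $L(v,y,z)=h(v,y)+h(v,z)+h(y,z)$. At distinct vertices, first-step analysis gives

$$2(1+u)h=(P_1+P_2)h+2u,\qquad 3(1+u)q=(P_1+P_2+P_3)q+uL.\tag{B.2}$$

Average the first equation over $(v_0,v_1)$, and then over $(v_0,v_2)$ on the event $v_0\ne v_2$. This gives

$$(1+u)h_1=h_2+u,\qquad (1+u)h_2=h_3-\frac{h_1}k+u\Big(1-\frac1k\Big).\tag{B.3}$$

In particular, $H=h_1+u(1-h_1)$ and $h_2\le h_1\le H$. Set

$$\epsilon=h_2-\Big(1-\frac1k\Big)h_1=\Big(u+\frac1k\Big)h_1-u.$$

Eqs. (5) and (B.3) give $\bar H=(1-1/k)H-u\epsilon$. Therefore

$$2p\bar p\,(\Delta_{\rm PC}-\Delta_{\rm DB})=H\bar p-\bar Hp=HK+u\epsilon p,\qquad K:=\bar p-\Big(1-\frac1k\Big)p.\tag{B.4}$$

Next, write $\mu_v=P(v,\cdot)$ and define

$$S=\mathbb E\,q(\mu_{v_1},\mu_{v_1},\mu_{v_1}),\qquad \Sigma=\mathbb E[L(v_0,v_1,v_2);\,v_0\ne v_2]=2\Big(1-\frac1k\Big)h_1+h_2.$$

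Average the second equation of (B.2) over $(v_0,v_1,v_2)$ on the event $v_0\ne v_2$. Moving the middle vertex contributes $S$. Moving either end contributes $\bar p-p/k$, where $p/k$ accounts for the excluded event. Thus

$$3(1+u)p=2\Big(\bar p-\frac pk\Big)+S+u\Sigma.\tag{B.5}$$

The quantity $S$ prevents these equations from closing. To control it, put $d=\mu_{v_1}-\mu_{v_2}$. By reversibility,

$$W:=\mathbb E\,q(v_1,d,d)=p-2\bar p+S.$$

Eliminating $S$ from Eq. (B.5) yields

$$4K=J-W,\qquad J:=\Big(3u+\frac6k\Big)p-u\Sigma.\tag{B.6}$$

### B.3 Comparison with the complete graph

**Lemma 2.** *Let $u>0$, and let $G$ be a connected $k$-regular graph that is finite or edge-reversible. Then $J\ge0$ and $\epsilon\ge0$. Moreover, $\epsilon>0$ unless $G$ is complete.*

*Proof.* Let $m$ be the infimum of $h$ over distinct pairs. A step lands on a given vertex with probability at most $1/k$, so Eq. (B.2) gives $(1+u)m\ge(1-1/k)m+u$. Hence

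$$m\ge m_0:=\frac{u}{u+1/k},$$

and $\epsilon\ge0$.

A distinct non-adjacent pair satisfies $(1+u)h\ge m_0+u$, so $h>m_0$ there. If $G$ is not complete, $(v_0,v_2)$ is such a pair with positive probability. Then $h_2>(1-1/k)m_0$, and Eq. (B.3) gives $h_1>m_0$. That is, $\epsilon>0$.

For $J$, let $\gamma=u/(3u+6/k)$. Define $\psi=\gamma L$ on distinct triples and $\psi=0$ elsewhere. On distinct triples, Eq. (B.2) gives

$$\sum_lP_lL=(3+2u)L-6u.$$

A step of one walk onto another has probability at most $1/k$, and it turns $L$ into twice the value of $h$ at the two occupied vertices. The six possible steps of this kind contribute at most $4L/k$ in total. Also, $L\ge3m_0$ gives $6u\le2(u+1/k)L$. Therefore

$$\sum_lP_l\psi+uL\ \ge\ \gamma\Big(3-\frac6k\Big)L+uL=3(1+u)\psi.$$

The bounded function $\psi-q$ vanishes on non-distinct triples and satisfies $3(1+u)(\psi-q)\le\sum_lP_l(\psi-q)$ on the others. Taking suprema shows that $\psi\le q$. Averaging over $(v_0,v_1,v_2)$ gives $p\ge\gamma\Sigma$, which is $J\ge0$. ∎

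### B.4 Proof of Theorem 1

An automorphism that exchanges $v_1$ and $v_2$ also exchanges $\mu_{v_1}$ and $\mu_{v_2}$. Since $q$ is symmetric and invariant, $q(v_1,v_2,d)=0$. Lemma 1 gives $q(v_1,d,d)\le0$ on every edge, so $W\le0$.

For $u>0$, Lemma 2 and Eq. (B.6) give $K\ge0$ and $\epsilon>0$. The right-hand side of Eq. (B.4) is then positive.

For $u=0$, we have $J=6p/k$, and Eq. (B.6) gives

$$\bar p\ge\Big(1+\frac1{2k}\Big)p.$$

Since $\bar H=(1-1/k)H$, it follows that

$$\frac{1+2\Delta_{\rm PC}}{1+2\Delta_{\rm DB}}=\frac{H\bar p}{\bar Hp}\ge\frac{2k+1}{2k-2},$$

which is (13). ∎

### B.5 Proof of Theorem 2

By Eq. (B.4) and Lemma 2, it suffices to show that $K>0$. We give one lower bound on $K$ for each term of the maximum.

For the first bound, fix a partition into families. Let $A_0$ be the family of $v_1$, and write $d(A)=\sum_{z\in A}d(z)$. Since $d$ has total mass zero,

$$\sum_{\substack{A\ne A'\\A,A'\ne A_0}}d(A)d(A')=d(A_0)^2-\sum_{A\ne A_0}d(A)^2\le\sum_Ad(A)^2=-\sum_{A\ne A'}d(A)d(A').$$

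Averaging gives $W\le-\mathbb E\,h(d,d)=2(h_3-h_2)$. Substituting Eq. (B.3) into Eq. (B.6), we obtain

$$4K\ge\Big(u+\frac2k\Big)(3p-H)+u(2-4h_2).$$

Now $2-4h_2\ge-2h_2\ge-2H$ and $H=p(1+2\Delta_{\rm PC})$. Hence

$$K\ge\frac p{2k}\big[2-(2+3\theta)\Delta_{\rm PC}\big].$$

For the second bound, suppose that three neighbors of a vertex lie in different families. Then the vertex and some two of them also lie in three different families. Given those two neighbors, the third is a different vertex with probability $1-2/k$. A union bound gives $S\le3(1-2/k)p$. Also, $\Sigma\le3H=3p+6r$. Eq. (B.5) then yields

$$2K=\Big(1+\frac4k\Big)p-S-u(\Sigma-3p)\ge\frac{2p}k\big[5-k-3\theta\Delta_{\rm PC}\big].$$

Under the hypothesis of the theorem, at least one of the two bounds is positive. ∎

### B.6 Proof of Theorem 3

For $u=0$, we have $H=h_1=h_2$ and $\bar H=(1-1/k)h_1$.

The first inequality in (B.1) is strict. Indeed, suppose that $v_0\ne v_2$, and let $z$ be a third neighbor of $v_1$. With positive probability, the middle walk jumps to $z$, the two outer walks then jump to $v_1$, and the two remaining lineages never meet. Hence $r>h_1/k$.

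Since $h_2-p=2r$, the second inequality in (B.1) gives $\bar r\ge r/k>h_1/k^2$. It follows that $2r+k\bar r>3h_1/k$, while $2H+k\bar H=(k+1)h_1$. Therefore

$$\begin{aligned}\Delta_{\rm PC}&=\frac r{H-2r}>\frac{1/k}{1-2/k}=\frac1{k-2},\\[4pt]\Delta_{\rm IM}&=\frac{2r+k\bar r}{2H+k\bar H-2(2r+k\bar r)}>\frac{3/k}{k+1-6/k}=\frac3{(k+3)(k-2)},\\[4pt]\Delta_{\rm DB}&=\frac{\bar r}{\bar H-2\bar r}>\frac{1/k^2}{1-1/k-2/k^2}=\frac1{(k+1)(k-2)}.\end{aligned}$$

These are the values in Eq. (2). ∎

## References

1. J. Berg, J. Dickhaut, K. McCabe, Trust, reciprocity, and social history, *Games Econ. Behav.* 10 (1995) 122.
2. H. Abbass, G. Greenwood, E. Petraki, The N-player trust game and its replicator dynamics, *IEEE Trans. Evol. Comput.* 20 (2016) 470.
3. M. Chica, R. Chiong, M. Kirley, H. Ishibuchi, A networked N-player trust game and its evolutionary dynamics, *IEEE Trans. Evol. Comput.* 22 (2018) 866.
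4. C. Wang, Evolution of trust in structured populations, *Appl. Math. Comput.* 471 (2024) 128595; arXiv:2309.06636.
5. H. Ohtsuki, M. A. Nowak, The replicator equation on graphs, *J. Theor. Biol.* 243 (2006) 86.
6. P. D. Taylor, T. Day, G. Wild, Evolution of cooperation in a finite homogeneous graph, *Nature* 447 (2007) 469.
7. B. Allen, M. A. Nowak, Games on graphs, *EMS Surv. Math. Sci.* 1 (2014) 113.
8. C. E. Tarnita, N. Wage, M. A. Nowak, Multiple strategies in structured populations, *Proc. Natl. Acad. Sci. USA* 108 (2011) 2334.
9. A. McAvoy, J. Wakeley, Evaluating the structure-coefficient theorem of evolutionary game theory, *Proc. Natl. Acad. Sci. USA* 119 (2022) e2119656119.
10. R. Durrett, Spatial evolutionary games with small selection coefficients, *Electron. J. Probab.* 19 (2014); arXiv:1406.5876.
11. J. T. Cox, R. Durrett, Evolutionary games on the torus with weak selection, *Stochastic Process. Appl.* 126 (2016); arXiv:1511.04713.
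12. Y.-T. Chen, The replicator equation in stochastic spatial evolutionary games, arXiv:2010.06025.
13. C. Wang, X. Li, A. Szolnoki, The mathematical journey of spatial reciprocity, arXiv:2610.35161.
14. J. Borcea, P. Brändén, T. M. Liggett, Negative dependence and the geometry of polynomials, *J. Amer. Math. Soc.* 22 (2009) 521.
15. T. M. Liggett, A. Vandenberg-Rodes, Stability on $\{0,1,2,\dots\}^S$: birth-death chains and particle systems, in *Notions of Positivity and the Geometry of Polynomials*, Birkhäuser, 2011.
16. Y.-B. Choe, J. G. Oxley, A. D. Sokal, D. G. Wagner, Homogeneous multivariate polynomials with the half-plane property, *Adv. Appl. Math.* 32 (2004) 88.
17. J. Borcea, P. Brändén, The Lee–Yang and Pólya–Schur programs. II, *Comm. Pure Appl. Math.* 62 (2009) 1595.
18. P. Brändén, J. Huh, Lorentzian polynomials, *Ann. of Math.* 192 (2020) 821.
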